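# Persistent Non-conservativity of Type Definitions over a Constant Specification, and Its Removal by Ad-hoc Overloading

Claude

*Autonomous unpublished manuscript*

**Abstract.** A type definition in higher-order logic (HOL) creates new instances of polymorphic axioms, so it may prove new theorems in the old language. We show that this effect need not wear off as a library grows. There is a theory, obtained from initial HOL by one constant specification of one Boolean constant, with the following property: after any finite sequence of further definitions without overloading, one more type definition proves a new sentence in the theory's language. The proof uses forcing, but the result is arithmetical and unconditional. It refutes a conjecture of Gengelbach, Åman Pohjola and Weber in a way that no finite overloading-free library can repair. The proof also shows that no such library contains every definable type up to provable bijection.

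With orthogonal, terminating overloading the situation is reversed. Every finite theory above initial HOL has a finite definitional extension over which all later overloading-free definitions are conservative, both proof-theoretically and model-theoretically.

## 1 Introduction

Provers of the HOL family build theories from definitions of types and constants. Isabelle/HOL also admits ad-hoc overloading, where one constant receives separate definitions at non-overlapping types. Definitions are expected to be *conservative*: they should prove nothing new about symbols that do not depend on them.

For constants defined by equations this expectation is met. Kunčar and Popescu [10] prove conservativity over initial HOL. Gengelbach and Weber [6] prove it over every definitional theory, for formulae that are independent of the new definitions.

Gengelbach, Åman Pohjola and Weber [5] treat Arthan's more liberal *constant specification* [2], which asserts any property that is derivable for some witness terms. They show that a model extends along a definition, and keeps its values on independent symbols, provided that it interprets each specified constant by its witness. They conjecture that the proof-theoretic counterpart holds.

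We show that the conjecture fails for type definitions, and that the failure can be permanent. A single failure is easy to arrange. Wenzel [17] observed that a polymorphic axiom can exclude a cardinality which a later type definition realises, and such an axiom can be hidden in a constant specification. That failure disappears once the missing type has been defined. One might therefore expect conservativity to return over a rich enough library. After all, polymorphic constructors generate infinitely many types, and Hilbert choice lets one definition select a counterexample whenever there is one.

Call a theory *saturated* if no further overloading-free definitions prove a new formula in its language. We ask whether every theory can be saturated by finitely many definitions. The answer depends on whether these definitions may use overloading.

Section 2 fixes the logic. Section 3 presents the example, and Section 4 proves the lower bound. Section 5 saturates arbitrary theories by overloading. Related work follows in Section 6. The proofs are carried out in ZFC and have not been mechanised.

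**Contributions**

- We give a definitional theory $D_0$ and sentences $\psi_1,\psi_2,\dots$ such that proving $\psi_n$ by overloading-free definitions requires a type definition that depends on $n$ instances of Hilbert choice. The bound is exact (Theorem 1). Hence no finite overloading-free definitional extension of $D_0$ is saturated (Corollary 5).
- We show that no finite overloading-free definitional extension of initial HOL provides all definable types up to provable bijection (Corollary 6).
- We show that one overloaded constant, one type definition and finitely many type declarations saturate any finite theory above initial HOL. Afterwards every model extends along overloading-free definitions, with no assumption on witnesses (Theorem 10).

## 2 Background

We work in the logic of [1, 5] and recall the parts that we need.

### 2.1 Theory extensions

Types are built from type variables and type constructors, among them $\mathsf{bool}$ and $\to$. Terms are simply typed $\lambda$-terms over instances of polymorphic constants. An expression is *ground* if it has no type variables. Type substitutions are written $\Theta$.

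A *context* is a finite sequence of updates of the following kinds.

- An *axiom*, or a *declaration* of a fresh type constructor or constant.
- A *type definition* by a closed predicate $p:\sigma\to\mathsf{bool}$ that is provably non-empty. It introduces a type $k(\bar\alpha)$, where $\bar\alpha$ lists the type variables of $p$. It also introduces constants $\mathsf{rep}$ and $\mathsf{abs}$, with the axioms $\mathsf{abs}(\mathsf{rep}\,a)=a$ and $p\,y=(\mathsf{rep}(\mathsf{abs}\,y)=y)$.
- A *constant specification* with closed witnesses $t_1,\dots,t_m$ and a formula $\varphi$ that is derivable from $v_1=t_1,\dots,v_m=t_m$. The free variables of $\varphi$ must be among the $v_i$, and each type variable of $t_i$ must occur in the type of $t_i$. The update asserts $\varphi$ with constants in place of the $v_i$. The type variables of $\varphi$ are unrestricted.

A specification is *overloading* if its constants are instances of previously declared ones. Otherwise their names must be fresh.

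All our contexts extend *initial HOL*, written $H$ here and `hol_ctxt` in [5]. It has connectives and quantifiers defined from equality, extensionality, an infinite type $\mathsf{ind}$, and Hilbert choice $\varepsilon_\alpha:(\alpha\to\mathsf{bool})\to\alpha$. We put
$$*_\alpha=\varepsilon_\alpha(\lambda x.\,\mathsf{True}),\qquad \mathsf{set}=\mathsf{ind}\to\mathsf{bool}.$$

An extension is *definitional* if it contains no axiom update. It is *plain* if it also contains no overloading specification. Extensions are always finite.

### 2.2 Dependencies

A defined symbol depends on the non-built-in constant instances and the outermost non-built-in types in its witness or predicate. A constant depends on the outermost non-built-in types in its type. A type depends on its arguments. We close this relation under type substitution.

An overloading specification is allowed if the resulting context is *orthogonal*, meaning that no two defined symbols have a common instance, and has no infinite chain of dependencies. The other updates preserve these properties [1].

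A symbol is *independent* of an update if no chain of dependencies, including the empty one, leads from it to an instance of a symbol that the update introduces. The conjecture of [5] reads as follows: if $D'$ is a definitional extension of $D$, $D'\vdash\varphi$, and the symbols of $\varphi$ are independent of the updates in $D'\setminus D$, then $D\vdash\varphi$.

### 2.3 Semantics

We use the lazy ground semantics of [1]. An interpretation assigns a non-empty set $[\![\sigma]\!]$ to each ground type, and an element of $[\![\sigma]\!]$ to each constant instance of ground type $\sigma$. Booleans, function spaces and equality are standard. A formula *holds* if it is true under all ground type substitutions over the signature and all valuations. A *model* is an interpretation in which the axioms hold.

The inference system is sound [1]: over any signature, a sequent derivable from some axioms holds in every model of those axioms.

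## 3 A theory that keeps gaining consequences

### 3.1 The specification

The values of $*$ are unconstrained, so they can carry data. We abbreviate
$$\begin{aligned}
r[\beta]\,S &:= \forall b{:}\beta.\ *_{\beta\to\mathsf{set}\to\mathsf{bool}}\ b\ S,\\
z[\alpha,\beta] &:= \forall f{:}\alpha\to\beta.\ *_{(\alpha\to\beta)\to\mathsf{bool}\to\mathsf{bool}}\ f\ \mathsf{True},\\
g[\beta] &:= \forall b{:}\beta.\ *_{\beta\to\mathsf{bool}}\ b,\\
\mathsf{fits}(\alpha,\beta) &:= \exists f{:}\alpha\to\mathsf{ind}.\ f\text{ is injective}\ \wedge\ r[\beta]\,(\mathrm{range}\ f).
\end{aligned}$$
The three types at which $*$ is used have distinct ground codomains. Hence no two of them have a common instance.

The context $D_0$ extends $H$ by a single specification. It introduces a fresh constant $d:\mathsf{bool}$ with witness $\mathsf{False}$ and formula
$$d\Rightarrow\Big(z[\alpha,\mathsf{bool}]\ \wedge\ \big(z[\alpha,\beta]\wedge\mathsf{fits}(\alpha,\beta)\Rightarrow z[\alpha,\mathsf{bool}\to\beta]\big)\ \wedge\ \big(z[\alpha,\beta]\Rightarrow g[\beta]\big)\Big).\tag{1}$$
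This follows from $d=\mathsf{False}$, so the update is valid.

Let $B_0=\mathsf{bool}$ and $B_{i+1}=\mathsf{bool}\to B_i$. For any type $\tau$ of any extension of $D_0$, the instances of (1) at $\alpha=\tau$ and $\beta=B_0,\dots,B_n$ give
$$\vdash\ d\wedge\mathsf{fits}(\tau,B_0)\wedge\dots\wedge\mathsf{fits}(\tau,B_{n-1})\Rightarrow g[B_n].\tag{2}$$

Our sentences assert the same with a set in place of the type $\tau$. For $n\ge1$ let
$$Q_n\,S:=(\exists y.\,S\,y)\wedge r[B_0]\,S\wedge\dots\wedge r[B_{n-1}]\,S,$$
$$\psi_n:=\ d\wedge(\exists S.\,Q_n\,S)\Rightarrow g[B_n].$$
Each $\psi_n$ is a ground sentence in the language of $D_0$.

### 3.2 Width

In a plain extension of $H$, the *support* of a symbol or term is a finite set of types. It records the instances of choice that are reached by unfolding constants. We define it by recursion along the context.

- The support of $\varepsilon_\tau$ is $\{\tau\}$. Equality and the other declared constants have empty support.
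- The support of a term is the union of the supports of its constant instances.
- If $c$ is specified with witness $t$, then $\mathrm{supp}(\Theta c)=\Theta\,\mathrm{supp}(t)$.
- If $k(\bar\alpha)$ is defined by $p$, then the $\Theta$-instances of $k(\bar\alpha)$, $\mathsf{rep}$ and $\mathsf{abs}$ have support $\Theta\,\mathrm{supp}(p)$. All other types have empty support.

The *width* of the context is the largest size of $\mathrm{supp}(p)$ over the predicates $p$ of its type definitions, or $0$ if there are none.

Types that merely occur in a term, or as arguments of a constructor, do not contribute to the support. Thus a nested type may depend on arbitrarily many instances of choice even when the width is small. Our main result says that such nesting does not help.

**Theorem 1.** *Let $n\ge1$. The least width of a plain extension of $D_0$ that proves $\psi_n$ is exactly $n$.*

*Proof of the upper bound.* Write $\rho_i=B_i\to\mathsf{set}\to\mathsf{bool}$, so that $\mathrm{supp}(Q_n)=\{\rho_0,\dots,\rho_{n-1}\}$. We choose a set satisfying $Q_n$, and we do so through $\varepsilon_{\rho_0}$ to avoid enlarging the support:
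$$\begin{aligned}
F_n&:=\varepsilon_{\rho_0}\big(\lambda F.\ \exists S.\ Q_n\,S\wedge F\,\mathsf{True}=(\lambda T.\,T=S)\big),\\
p_n&:=\lambda y{:}\mathsf{ind}.\ (\exists S.\,Q_n\,S)\Rightarrow\exists T.\ F_n\,\mathsf{True}\,T\wedge T\,y.
\end{aligned}$$
If some set satisfies $Q_n$, then $p_n$ is such a set:
$$H\vdash(\exists S.\,Q_n\,S)\Rightarrow Q_n\,p_n.\tag{3}$$
Otherwise $p_n$ is true everywhere. So $p_n$ is provably non-empty and defines a type $\tau_n$. This definition has width $n$. Its representation function is injective with range $p_n$, so (3) and (2) give $\psi_n$. ∎

## 4 The lower bound

A type definition of width below $n$ cannot inspect all of $r[B_0],\dots,r[B_{n-1}]$. It can, however, learn about them from the cardinalities of other types and from $z$. We describe this flow of information as a game, defeat all strategies by forcing, and turn the outcome into a model.

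### 4.1 A guessing game

Let $\iota=\aleph_{\omega_1}$ and $\theta=\aleph_{\omega_1+\omega}$. Let $\mathcal K$ be the set of non-zero cardinals below $\theta$. It has size $\aleph_1$, and uncountably many of its elements are at most $\iota$.

Fix $n\ge1$, identified with $\{0,\dots,n-1\}$. An *input* is a tuple $x=(x_0,\dots,x_{n-1})$ of subsets of $\mathcal K$. The *record* of $\kappa\in\mathcal K$ on $x$ is
$$\big(\kappa,\ \{i<n:\kappa\in x_i\}\big)\ \in\ \mathcal R:=\mathcal K\times\mathcal P(n).$$

A *protocol* is a sequence $(i_t,f_t)_{t<\omega}$ of indices $i_t<n$ and arbitrary functions
$$f_t:\mathcal R^t\times\mathcal P(\mathcal K)^{\,n\setminus\{i_t\}}\to\mathcal K.$$
On input $x$, its $t$-th *guess* is $f_t$ applied to the records of the earlier guesses and to $(x_j)_{j\ne i_t}$. The input *evades* the protocol if $\bigcap_i x_i$ contains a cardinal that is at most $\iota$, but contains none of the guesses.

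**Lemma 2.** *Assume the generalised continuum hypothesis (GCH). There is a cardinal-preserving forcing extension in which $\theta$ is a strong limit and, for every $n\geq 1$, every protocol is evaded by some input.*

*Proof.* Let $\mathbb P$ consist of the countable partial functions from $\aleph_\omega\times\mathcal K$ to $\{0,1\}$, ordered by extension. We call the first coordinate the column and the second the row.

We use standard facts from [12, Chapter VII]. The order $\mathbb P$ is countably closed, and under GCH its antichains have size at most $\aleph_1$. It therefore preserves cardinals, and with them $\iota$, $\theta$ and $\mathcal K$. Since $|\mathbb P|=\aleph_{\omega+1}$, each cardinal $\mu\ge\aleph_{\omega+1}$ has at most $(|\mathbb P|^{\aleph_1})^\mu=\mu^+$ nice names for subsets. Hence $\theta$ remains a strong limit.

Let $\dot y_a$ name the set of rows that have entry $1$ in column $a$ of the generic function. Suppose that $q_0$ forces a given name to be a protocol. By countable closure we may assume that $q_0$ decides $n$ and the sequence $(i_t)$. Write $\dot f_t$ for the names of the functions. By density, it suffices to extend $q_0$ to a condition that forces some input to evade the protocol.

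*Choosing the columns.* Take disjoint sets $A_0,\dots,A_{n-1}$ of columns not used by $q_0$, with $|A_i|=\aleph_{i+2}$. For each $t$, each $h\in\mathcal R^t$ and each $b\in\prod_{j\ne i_t}A_j$, fix a maximal antichain $\mathcal A(t,h,b)$ below $q_0$ whose members decide the value
$$\dot f_t\big(h,(\dot y_{b_j})_{j\ne i_t}\big).$$
For $b\in\prod_{j\ne i}A_j$, let $W_i(b)$ be the set of columns used by members of $\mathcal A(t,h,b)$, over all $t$ with $i_t=i$ and all $h$. As $|\mathcal R|=\aleph_1$, we have $|W_i(b)|\le\aleph_1$.

Choose $a_{n-1},\dots,a_0$ in this order. Take $a_i\in A_i$ outside all the sets
$$W_i(b_0,\dots,b_{i-1},a_{i+1},\dots,a_{n-1})\qquad(b_0\in A_0,\dots,b_{i-1}\in A_{i-1}).$$
This is possible because their union has size at most $\aleph_{i+1}$. We obtain
$$a_i\notin W_i\big((a_j)_{j\ne i}\big)\quad\text{for every }i<n.\tag{4}$$
Our input is $(\dot y_{a_0},\dots,\dot y_{a_{n-1}})$.

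*Answering the guesses.* For a condition $q$, consider the $n$ entries $q(a_i,\kappa)$ of row $\kappa$. Call the row *blank* if none of them is defined. Call it *blocked* if all are defined and at least one is $0$. Call $q$ *safe* if every row is blank or blocked. The condition $q_0$ is safe.

Suppose that $q_t$ is safe, extends $q_0$, and forces the first $t$ records to be $h_t$. Choose $s\in\mathcal A(t,h_t,(a_j)_{j\ne i_t})$ compatible with $q_t$. Then $q_t\cup s$ decides the next guess, say as $\kappa_t$.

Obtain $q_{t+1}$ from $q_t\cup s$ as follows. In row $\kappa_t$ and in every non-blank row, put $0$ at each undefined entry in the columns $a_0,\dots,a_{n-1}$. This adds countably many entries.

By (4), the condition $s$ does not use column $a_{i_t}$. So every row that was blank in $q_t$ and is not blank in $q_{t+1}$ has received a $0$ in that column. Hence $q_{t+1}$ is safe, blocks row $\kappa_t$, and decides the record of $\kappa_t$.

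The union of the $q_t$ is a condition that blocks the rows of all guesses. It is countable, so some row $\kappa^*\le\iota$ is still blank. Put $1$ at all $n$ entries of that row. The resulting condition forces the input to evade the protocol. ∎

### 4.2 Model construction

In this subsection we work in the extension given by Lemma 2. Fix $n\ge1$ and a plain extension $E$ of $D_0$.

**Ranks.** The *constituents* of a term are its constant instances and the types of its subterms. We assign natural-number ranks to types and constant instances. Type variables have rank $0$, and
$$\mathrm{rk}\,k(\bar\tau)=w_k+\max_i\mathrm{rk}\,\tau_i,\qquad
\mathrm{rk}(\Theta c)=w_c+\max_\alpha\mathrm{rk}(\Theta\alpha).$$
Here $\alpha$ ranges over the type variables of the most general type of $c$, and an empty maximum is $0$.

The positive weights are chosen in the order in which symbols are introduced, with a defined type preceding its $\mathsf{rep}$ and $\mathsf{abs}$. The weight of a defined symbol exceeds the ranks of all constituents of its predicate or witness. The weight of a constant also exceeds the rank of its most general type. This is possible because $E$ has no overloading.

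By induction, $\mathrm{rk}(\Theta v)\le\mathrm{rk}\,v+\max_\alpha\mathrm{rk}(\Theta\alpha)$, where $\alpha$ ranges over the type variables of $v$. Consequently each ground type or constant instance has larger rank than its type arguments or its type, and than the constituents of its instantiated predicate or witness. Since the signature is finite, there are finitely many ground types of each rank.

**The interpretations.** Fix a well-order of $V_\theta$; "least" refers to this order. For each input $x$ we define an interpretation $M_x$ by recursion on rank.

1. The type $\mathsf{bool}$ denotes $2$, the type $\mathsf{ind}$ denotes $\iota$, and function types denote function spaces. The remaining declared types denote $1$.
2. For an instance of a defined type, let $Y$ be the set given by its instantiated predicate, or the whole host type if that set is empty. The type denotes the cardinal $|Y|$. Its $\mathsf{rep}$ denotes the least bijection from $|Y|$ to $Y$. Its $\mathsf{abs}$ denotes the inverse, extended by the value $0$.
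3. The constant $d$ is true. Every other specified constant denotes its witness. Equality is standard, and the declared constants other than equality and choice denote least elements.
4. The constant $\varepsilon_\tau$ maps each non-empty proper subset of $[\![\tau]\!]$ to its least element. It maps the empty set and the full set to the following element $e_\tau$.
   - If $\tau=\beta\to\mathsf{set}\to\mathsf{bool}$, then $e_\tau\,b\,S$ is true iff $\beta=B_i$ and $|S|\in x_i$ for some $i<n$.
   - If $\tau=(\alpha\to\beta)\to\mathsf{bool}\to\mathsf{bool}$, then $e_\tau\,f\,b$ is true iff, for some $i\le n$, we have $\beta=B_i$ and $|[\![\alpha]\!]|\in x_j$ for all $j<i$.
   - If $\tau=\beta\to\mathsf{bool}$, then $e_\tau\,b$ is true iff $\beta\ne B_n$.
   - Otherwise $e_\tau$ is the least element of $[\![\tau]\!]$.

As $\theta$ is a strong limit, every type denotes an element of $V_\theta$ whose cardinality lies in $\mathcal K$. The *record of a type* in $M_x$ is the record of this cardinality on $x$. The next lemma says that records are the only way in which a symbol sees inputs outside its support.

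**Lemma 3.** *Let $u$ be a ground type or ground constant instance, and let $x,x'$ be inputs. Assume that all ground types of smaller rank than $u$ have the same records in $M_x$ and $M_{x'}$. Assume also that $x_i=x_i'$ whenever $\rho_i\in\mathrm{supp}(u)$. Then $u$ has the same value in $M_x$ and $M_{x'}$.*

*Proof.* We use induction on the rank of $u$. Every type other than a function type denotes a cardinal, which is part of its record. Therefore all types of smaller rank denote the same sets in both interpretations. This settles the cases of declared and built-in types, of $d$, and of declared constants other than choice.

Let $u$ be an instance of a defined type, of its $\mathsf{rep}$ or $\mathsf{abs}$, or of another specified constant. Each constant instance in the instantiated predicate or witness has smaller rank than $u$, and its support is contained in $\mathrm{supp}(u)$. By induction it has the same value in both interpretations. Hence so does the predicate or witness, and hence so does $u$.

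Finally let $u=\varepsilon_\tau$. Given the types, the input enters $e_\tau$ in only two ways. If $\tau=\rho_i$ with $i<n$, it enters through $x_i$, which equals $x_i'$. If $\tau=(\alpha\to\beta)\to\mathsf{bool}\to\mathsf{bool}$, it enters through the record of $\alpha$, which has smaller rank. ∎

**Proposition 4.** *In the extension of Lemma 2, let $E$ be a plain extension of $D_0$ of width less than $n$. Then $E$ has a model in which $\psi_n$ is false and no ground type has the cardinality of the set denoted by $p_n$.*

*Proof.* List the ground types as $\sigma_0,\sigma_1,\dots$ in order of non-decreasing rank. Each $\mathrm{supp}(\sigma_t)$ has fewer than $n$ elements, so there is $i_t<n$ with $\rho_{i_t}\notin\mathrm{supp}(\sigma_t)$.

By Lemma 3, the cardinality of $\sigma_t$ in $M_x$ is a function $f_t$ of the records of $\sigma_0,\dots,\sigma_{t-1}$ in $M_x$ and of $(x_j)_{j\ne i_t}$. Give $f_t$ the value $1$ on arguments that arise from no input. Then $(i_t,f_t)_t$ is a protocol. By induction on $t$, its $t$-th guess on $x$ is the cardinality of $\sigma_t$ in $M_x$.

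Let $x$ evade this protocol, and put $X=\bigcap_i x_i$. No ground type of $M_x$ has its cardinality in $X$, and $X$ contains some $\kappa^*\le\iota$.

The axioms of $H$ hold in $M_x$ by construction. We check the three conjuncts of (1) for ground $\alpha$ and $\beta$.

- The formula $z[\alpha,B_0]$ is true, because its condition is vacuous.
- Suppose that $z[\alpha,\beta]$ and $\mathsf{fits}(\alpha,\beta)$ are true. The second gives $\beta=B_i$ with $i<n$ and $|[\![\alpha]\!]|\in x_i$. The first gives $|[\![\alpha]\!]|\in x_j$ for all $j<i$. So $z[\alpha,B_{i+1}]$ is true.
- The formula $g[\beta]$ is false only for $\beta=B_n$. In that case $z[\alpha,\beta]$ is false as well, since $|[\![\alpha]\!]|\notin X$.

The remaining axioms follow by induction along $E$. The side condition of an update is derived from earlier axioms. By soundness, applied to those axioms over the full signature of $E$, it holds in $M_x$. For a type definition this means that each ground instance of the predicate is non-empty, so clause 2 validates the two axioms. For a specification it means that the formula is true of the witnesses, so clause 3 validates the axiom. Thus $M_x$ is a model of $E$.

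The subset $\kappa^*$ of $\iota$ satisfies $Q_n$. Since $d$ is true and $g[B_n]$ is false, $\psi_n$ is false. By (3), the set denoted by $p_n$ satisfies $Q_n$. Its cardinality therefore lies in $X$, and it is not the cardinality of a ground type. ∎

### 4.3 Non-conservativity

*Proof of the lower bound in Theorem 1.* We must show that no plain extension of $D_0$ of width less than $n$ derives $\psi_n$. This is an arithmetical statement about finite contexts and derivations. Its truth is unchanged by passing to the constructible universe, which satisfies GCH, and then to the forcing extension of Lemma 2. There it follows from Proposition 4 and soundness. ∎

Every plain extension has finite width, so none is saturated.

**Corollary 5.** *Let $E$ be a plain extension of $D_0$, and let $n$ exceed its width. Let $E'$ extend $E$ by the definition of a fresh type $\tau_n$ with predicate $p_n$. Then $E'\vdash\psi_n$ and $E\nvdash\psi_n$, although every symbol of $\psi_n$ is independent of the update.*

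*Proof.* The claims about derivability are the two halves of Theorem 1. The update adds dependencies only from its fresh symbols, and no dependency introduces a type variable. So a chain that starts at a ground symbol of $E$ stays within the signature of $E$. ∎

Thus the conjecture of [5] fails over *every* plain extension of $D_0$. Placing a plain library before the specification of $d$ does not help, because that specification can be moved to the front.

The model-theoretic statement fails in the same way in the universe of Lemma 2. The model of Proposition 4 cannot be extended to $E'$ while keeping the independent symbols, since $\psi_n$ would remain false. It meets the witness assumption of [5] at every specified constant except $d$.

The next consequence does not mention $d$ at all.

**Corollary 6.** *For every plain extension $E$ of $H$ there is a closed, provably non-empty predicate $p:\mathsf{set}$ in the language of $H$ such that no type of $E$ is provably in bijection with $p$. Moreover, $E$ does not prove of any finite list of types that one of them is in bijection with $p$.*

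*Proof.* Insert the specification of $d$, under an unused name, directly after $H$. Take $p=p_n$ with $n$ above the width. In the model of Proposition 4, every ground instance of such an assertion is false. Underivability transfers from the forcing extension as before. ∎

### 4.4 The role of forcing

The models of Proposition 4 cannot in general be obtained in ZFC alone, because a consequence of GCH lets finitely many type definitions prove all the $\psi_n$.

Within HOL, let $\mathsf{Card}$ be the set of equinumerosity classes of non-empty subsets of $\mathsf{ind}$. Let $\chi$ be the sentence saying that $\mathcal P(\mathsf{Card})$ has a linear order in which every initial segment $\{Y:Y\le X\}$ injects into $\mathsf{Card}$. Under GCH, $\chi$ holds in every model of $H$.

**Proposition 7.** *One plain extension of $D_0$ proves $\chi\Rightarrow\psi_n$ for all $n\ge1$.*

*Proof.* The set $\mathsf{Card}$ is infinite, so it is equinumerous with the set of its finite subsets. Given an order as in $\chi$, there is therefore a function $e$ such that, for each $X$, the map $e\,X:\mathsf{Card}\to\mathcal P(\mathsf{Card})$ enumerates all finite intersections of sets $Y\le X$. We may arrange that $e\,X\,2=\mathsf{Card}$, the empty intersection. Using choice, define a constant $e$ that has these properties for some such order whenever $\chi$ holds.

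Let $X[\beta]$ be the set of classes of the non-empty $S$ with $r[\beta]\,S$. Let $|\alpha|$ be the class of subsets of $\mathsf{ind}$ that are equinumerous with $\alpha$.

For a closed term $Y$ denoting a subset of $\mathsf{Card}$, choice lets us define a type that injects into $\mathsf{ind}$ and whose cardinality lies in $Y$ whenever $Y$ is non-empty. In this way define
$$\begin{aligned}
\mathsf{step}(\alpha,\beta,\gamma)&\quad\text{from}\quad\{\kappa\in\mathsf{Card}:\ e\,X[\gamma]\,\kappa=(e\,X[\gamma]\,|\alpha|)\cap X[\beta]\},\\
\mathsf{pick}(\alpha,\gamma)&\quad\text{from}\quad\mathsf{Card}\cap(e\,X[\gamma]\,|\alpha|).
\end{aligned}$$

Assume $\chi$, $d$ and $Q_n\,S$. Distinguish cases by an index $j<n$ for which $X[B_j]$ is largest among $X[B_0],\dots,X[B_{n-1}]$. Put $\sigma_0=\mathsf{bool}$ and $\sigma_{i+1}=\mathsf{step}(\sigma_i,B_i,B_j)$. For $i=0,\dots,n$ in turn we derive
$$e\,X[B_j]\,|\sigma_i|=X[B_0]\cap\dots\cap X[B_{i-1}].$$
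For $i=n$ this set contains the class of $S$, so it is non-empty. Hence $\mathsf{fits}(\mathsf{pick}(\sigma_n,B_j),B_i)$ holds for all $i<n$, and (2) gives $g[B_n]$. ∎

## 5 Saturation by overloading

The lower bound rests on the finite width of plain contexts. An overloaded constant can recurse on its type, so its instances can reach unboundedly many other constants. We use this to evaluate codes of terms.

### 5.1 A universal type definition

Let $D$ be any context above $H$, possibly with axioms and overloading. We extend it to $D^+$ in three steps, using fresh names.

First declare a constant $\mathsf{val}:\gamma\to\alpha$, and write $\langle\gamma\rangle_\alpha$ for the term $\mathsf{val}_{\gamma\to\alpha}\,*_\gamma$.

Next define a type $\mathsf U(\gamma,\alpha)$, with constants $\mathsf{rep}_{\mathsf U}$ and $\mathsf{abs}_{\mathsf U}$, by the predicate
$$\lambda x{:}\alpha.\ (\exists y.\ \langle\gamma\rangle_{\alpha\to\mathsf{bool}}\,y)\Rightarrow\langle\gamma\rangle_{\alpha\to\mathsf{bool}}\,x.\tag{5}$$
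It is satisfied by $\varepsilon\,\langle\gamma\rangle_{\alpha\to\mathsf{bool}}$.

Finally declare a ternary type constructor $\mathsf{App}$ and nullary constructors $\mathsf K$, $\mathsf S$ and $\mathsf C_c$. Here $c$ ranges over the finitely many constant names present, including equality, choice, $\mathsf{val}$, $\mathsf{rep}_{\mathsf U}$ and $\mathsf{abs}_{\mathsf U}$. With $\sigma_c$ the most general type of $c$, add the overloading definitions
$$\begin{aligned}
\mathsf{val}_{\mathsf C_c\to\sigma_c}&=\lambda u.\ c,\\
\mathsf{val}_{\mathsf K\to\alpha\to\beta\to\alpha}&=\lambda u\,x\,y.\ x,\\
\mathsf{val}_{\mathsf S\to(\alpha\to\beta\to\gamma)\to(\alpha\to\beta)\to\alpha\to\gamma}&=\lambda u\,f\,g\,x.\ f\,x\,(g\,x),\\
\mathsf{val}_{\mathsf{App}(\gamma,\delta,\alpha)\to\beta}&=\lambda u.\ \langle\gamma\rangle_{\alpha\to\beta}\ \langle\delta\rangle_\alpha.
\end{aligned}$$

**Lemma 8.** *$D^+$ is a valid definitional extension of $D$.*

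*Proof.* Each witness has all its type variables in its type. The definitions of $\mathsf{val}$ are orthogonal, because their domain types have distinct head constructors. It remains to prove termination.

Call a type *new* if its head constructor is not in $D$. Call the instances of $\mathsf{val}$, $\mathsf{rep}_{\mathsf U}$ and $\mathsf{abs}_{\mathsf U}$ *new* as well. Let $\|\tau\|$ count the occurrences of constructors and variables in $\tau$, with each $\mathsf U$ counted five times.

For a new constant instance $u$ of type $\sigma$, put $\nu(u)=\|\sigma\|+1$. For any other constant instance, or any type, let $\nu(u)$ be the largest $\|\tau\|$ of a new type $\tau$ occurring in $u$, or $0$ if there is none.

A dependency from a symbol that is not new is an instance of a dependency of $D$. That dependency introduces no type variables, so the instance does not increase $\nu$. A dependency from a new symbol decreases $\nu$, as follows.

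- A new type has larger $\nu$ than its arguments.
- The type $\mathsf U(\gamma,\alpha)$ has $\nu=\|\gamma\|+\|\alpha\|+5$. Among the symbols of (5), the constant $\mathsf{val}_{\gamma\to\alpha\to\mathsf{bool}}$ has $\nu=\|\gamma\|+\|\alpha\|+4$. The others have $\nu\le\max(\|\gamma\|,\|\alpha\|)$.
- Suppose a new constant of type $\sigma$ depends on a type or on a constant of $D$. Every new type in the target occurs in $\sigma$, so the target has $\nu\le\|\sigma\|$.
- The remaining dependencies lead from $\mathsf{val}_{\mathsf C_c\to\sigma}$ to a new $c_\sigma$, or from $\mathsf{val}_{\mathsf{App}(\gamma,\delta,\alpha)\to\beta}$ to $\mathsf{val}_{\gamma\to\alpha\to\beta}$ or $\mathsf{val}_{\delta\to\alpha}$. In each case the type becomes strictly smaller.

An infinite chain would therefore end in a tail of instances of dependencies of $D$. Replacing each maximal new type in this tail by $\mathsf{bool}$ gives an infinite chain in $D$, which is impossible. The intermediate contexts have fewer dependencies, so they terminate too. ∎

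In contrast to Corollary 6, the context $D^+$ contains all of its own definable types.

**Lemma 9.** *For each closed term $t:\sigma$ of $D^+$ there is a type $\ulcorner t\urcorner$, whose type variables occur in $t$, such that $D^+\vdash\langle\ulcorner t\urcorner\rangle_\sigma=t$. If $p:\sigma\to\mathsf{bool}$ is closed and provably non-empty in $D^+$, then $\mathsf U(\ulcorner p\urcorner,\sigma)$, with $\mathsf{rep}_{\mathsf U}$ and $\mathsf{abs}_{\mathsf U}$, provably satisfies the axioms of a type definition by $p$.*

*Proof.* By bracket abstraction and extensionality, $t$ is provably equal to an applicative combination of constant instances and typed combinators $K$ and $S$, with no additional type variables. Code an instance of $c$ by $\mathsf C_c$, and the combinators by $\mathsf K$ and $\mathsf S$. Code an application $s\,s'$ with $s':\tau$ by $\mathsf{App}(\ulcorner s\urcorner,\ulcorner s'\urcorner,\tau)$. The equation follows by induction from the definitions of $\mathsf{val}$.

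For the second claim, the instance of (5) at $\gamma=\ulcorner p\urcorner$ and $\alpha=\sigma$ is provably equal to $p$. ∎

### 5.2 Conservativity

**Theorem 10.** *Let $D$ be a context above $H$, and let $E$ be a plain extension of $D^+$.*

1. *Every formula of $D^+$ that is provable in $E$ is provable in $D^+$.*
2. *Every model of $D^+$ extends to a model of $E$ with the same values on all ground types and constant instances of $D^+$.*

*Proof.* By induction along $E$ we define a translation $(\cdot)^\sharp$ into the language of $D^+$ and show that $D^+$ proves the translated axioms.

The translation keeps the constructors and constant names of $D^+$ and acts on their type arguments. It commutes with application and abstraction, and it renames term variables so that distinct variables stay distinct. For each later symbol we give the translation at its most general instance $u$, and we put $(\Theta u)^\sharp=\Theta^\sharp(u^\sharp)$, where $\Theta^\sharp\alpha=(\Theta\alpha)^\sharp$. Each $u^\sharp$ will be a type or a closed term whose type variables occur in $u$.

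Such a translation preserves typing and equality, and it commutes with substitution up to renaming of variables. It therefore takes derivations to derivations from the translated axioms. The axioms of $D^+$ translate to themselves, up to renaming. The later updates are treated as follows.

- A declared type becomes $\mathsf{bool}$. A declared constant of type $\sigma$ becomes $*_{\sigma^\sharp}$.
- A constant specified with witness $t_i$ becomes $t_i^\sharp$. Translate the derivation that justifies the specification, and substitute the $t_i^\sharp$ for the variables. Its hypotheses become instances of reflexivity, and its conclusion becomes the translated axiom.
- A type defined by $p:\sigma\to\mathsf{bool}$ becomes $\mathsf U(\ulcorner p^\sharp\urcorner,\sigma^\sharp)$. Its two constants become the corresponding instances of $\mathsf{rep}_{\mathsf U}$ and $\mathsf{abs}_{\mathsf U}$. The translated side condition shows that $p^\sharp$ is provably non-empty. Lemma 9 then gives the translated axioms.

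Formulae of $D^+$ are fixed up to renaming of variables, which proves the first claim.

For the second, let $M$ be a model of $D^+$. Interpret each ground symbol $u$ of $E$ by the value of $u^\sharp$ in $M$. This agrees with $M$ on the symbols of $D^+$. By induction on terms, the value of $t$ under a ground substitution $\Theta$ equals the value of $t^\sharp$ in $M$ under $\Theta^\sharp$, for corresponding valuations. The translated axioms hold in $M$ by soundness. So the new interpretation is a model of $E$. ∎

The theorem does not say that $D^+$ is conservative over $D$. For our example it cannot be.

**Corollary 11.** *The context $D_0^+$ proves every $\psi_n$. Each plain extension of $D_0$ proves only finitely many of them.*

*Proof.* Defining $\tau_n$ over $D_0^+$ proves $\psi_n$, so $D_0^+\vdash\psi_n$ by Theorem 10. The second claim follows from Theorem 1. ∎

## 6 Related Work

Wenzel [17] notes that type definitions need not be conservative over polymorphic axioms. Formula (1) builds on this observation, and on the freedom that Arthan's rule [2] leaves to the type variables of a specification. What we add is that no finite overloading-free library exhausts the effect, together with an exact bound.

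Kunčar and Popescu introduce the dependency relation [11] and prove that definitions are conservative over initial HOL [10]. Their result is compatible with Corollary 11, because the sentences $\psi_n$ mention $d$. Their unfolding replaces a defined type by a predicate on a host type. Corollary 6 and Lemma 9 concern the stronger demand of replacing it by an existing type.

Gengelbach and Weber [6] prove proof-theoretic conservativity over theories of equational definitions. Corollary 5 shows that this does not carry over to constant specification, as was conjectured in [5]. Our interpretations $M_x$ follow the ground model constructions of [1, 5, 11]. We additionally interpret defined types by cardinals and control the values of choice, in order to limit what one definition can learn from another.

Kumar et al. [8] prove model-theoretic conservativity for HOL without overloading. In their semantics type variables range over all non-empty sets of a universe, so (1) already constrains sets that no type denotes. Our models are ground models. Since ground semantics is sound, the underivability results do not depend on which semantics one prefers.

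Obua [15] shows that overloading can encode undecidable termination problems. Section 5 uses the same computational strength for an evaluator. The construction is in the spirit of finite axiomatisation by auxiliary predicates [4]. It meets the rules of [1, 5]; we make no claim about the more restrictive check that Isabelle implements [9].

The game of Section 4.1 is an infinite variant of the number-on-the-forehead model [3], and it is related to infinite hat problems [7, 14]. The choice of columns in Lemma 2 is Kuratowski's free-set argument [13]. Proposition 7 uses Sierpiński's device of enumerating the predecessors of the largest object [16].

## 7 Conclusion

One specification of a Boolean constant can keep type definitions non-conservative after any finite number of overloading-free definitions. The theorem of [5] therefore has no proof-theoretic counterpart for constant specification, even over an enlarged overloading-free library. With overloading, a finite library makes all later overloading-free definitions conservative, for all models and all old symbols. In this sense an overloaded constant can achieve what no finite set of ordinary definitions can.

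Proposition 7 shows that the sentences $\psi_n$ stop witnessing the lower bound once a consequence of GCH is assumed. We leave open whether some other specification resists saturation without overloading in HOL with GCH as an axiom.
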